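# Sharp Bounds for the Uniform Convexity Constant of Stochastic Linear Quadratic Problems with Markov Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cost functional of a stochastic linear quadratic (LQ, for short) problem with Markov regime switching is uniformly convex exactly when its Riccati equation has a strongly regular solution. We determine how small the convexity constant $\mu$ can be when this solution has norm at most $K$. We fix upper bounds on the coefficients, the horizon and the total jump rates, and a positive lower bound on the effective control weight.

Suppose first that the control does not enter the diffusion. For state dimension $n$ and $N\ge2$ regimes, the smallest $\mu$ has exact order $K^{-nN}$, against $K^{-1}$ for a deterministic system. Over all $n$ and $N$, the largest value of $\log(1/\mu)$ has exact order $K^{2/3}$. With controlled diffusion this order becomes $K$. For a scalar state it is $K^{(\kappa+1)/(\kappa+2)}$, where $\kappa\ge1$ bounds the ratio of the control weight to the effective control weight. The extremal examples have time-dependent coefficients.

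**Keywords:** linear quadratic optimal control, Markov regime switching, Riccati equation, uniform convexity, sharp estimates.

**AMS Mathematics Subject Classification.** 49N10, 49K40, 93E20.

## 1 Introduction

The Riccati equation has been the main tool of stochastic LQ control since Wonham [14]. Chen, Li and Zhou [2] found that such problems can be well posed with an indefinite control weight. Solvability of the resulting Riccati equations was studied by Ait Rami et al. [1] and Du [4], among others. Systems with Markov switching were treated by Ji and Chizeck [6] and, for indefinite weights, by Li and Zhou [9].

Sun, Li and Yong [12] proved that the cost is uniformly convex if and only if the Riccati equation has a strongly regular solution $P$. Zhang and Li [17, Theorem 6.3] extended this equivalence to regime switching. Uniform convexity has since become the usual hypothesis for indefinite problems with random coefficients [13], Poisson jumps [3, 10] and state jumps at the switching times [15].

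One direction of the equivalence is quantitative. If the convexity constant is $\mu$, then the effective control weight $\hat R=R+D^\top PD$ is at least $\mu I$ [17, Remark 6.4], and $|P|=O(1/\mu)$. The converse rests on a lemma with an unspecified constant, obtained from the bounded inverse theorem; see [12, Lemma 2.3], [17, Lemma 4.6] and [15, Lemma 3.2]. If $|P|\le K$, Gronwall's inequality turns that lemma into $\mu\ge e^{-cK^2}$, or $\mu\ge e^{-cK}$ when $D=0$. We know of no better general estimate in the literature, and of no matching examples.

The size of $\mu$ matters because it is exactly the amount by which the control weight can be lowered before convexity is lost. This paper finds the best possible form of the converse. Under (H1)–(H2) below, with a fixed bound $L\ge\max\{4,\kappa\}$ on the data, the worst cases as $K\to\infty$ are as follows. The ratio $\kappa$ is defined in (H3), and one can take $\kappa=1$ when $D=0$.

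| Class of problems | Worst case | Results |
|---|---|---|
| $N=1$ and $C=D=0$ | $\mu\asymp K^{-1}$ | 3.2, 4.3 |
| $n$ and $N\ge2$ fixed, ratio $\kappa$ | $\mu\asymp K^{-\kappa nN}$ | 4.2, 5.2(i) |
| $D=0$, any $n$ and $N$ | $\log(1/\mu)\asymp K^{2/3}$ | 4.3, 5.2(ii), (iii) |
| $n=1$, any $N$, ratio $\kappa$ | $\log(1/\mu)\asymp K^{(\kappa+1)/(\kappa+2)}$ | 4.4, 5.2(ii) |
| no further restriction | $\log(1/\mu)\asymp K$ | 4.2, 6.1(i) |

Our first contribution is the lower bounds for $\mu$, which improve both Gronwall estimates. The second is the examples showing that the orders cannot be improved again. In a system without Brownian noise, adding a second regime changes the exponent from $1$ to $2n$. The order $K^{2/3}$ is reached with a scalar state and many regimes, and also with two regimes and a large state.

That the conditioning of a Riccati equation is governed by its closed-loop system goes back at least to Kenney and Hewer [7] in the deterministic case. Our examples pass the state through a long sequence of modes. In this respect, and in the exponent $2/3$, they recall Meshkov's construction [11] and its use for observability constants in [5], although no result of those papers is used.

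Section 2 formulates the problem, and Section 3 represents the cost and reduces it to a normal form. Section 4 proves the lower bounds. Sections 5 and 6 construct the examples.

## 2 Preliminaries and Model Formulation

Let $W$ be a one-dimensional Brownian motion and $\alpha$ an independent homogeneous Markov chain on $\mathcal S=\{1,\dots,N\}$. Its generator $(\lambda_{ij})$ satisfies $\lambda_{ij}>0$ for $i\ne j$, as in [17]. Let $\mathbb F$ be the augmented filtration of $(W,\alpha)$, and let $M_j$ be the compensated number of jumps into $j$.

We write $|\cdot|$ for the Euclidean norm of a vector and the *operator* norm of a matrix. The space $\mathcal U[t,T]$ consists of the progressively measurable $\mathbb R^m$-valued processes with $\|u\|^2:=\mathbb E\int_t^T|u|^2ds<\infty$. The arguments $(s,\alpha(s))$ or $(s,i)$ of the coefficients are usually omitted.

The state equation and the cost functional are
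$$dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(t)=x\in\mathbb R^n,\quad\alpha(t)=i,\tag{2.1}$$
$$J(t,x,i;u)=\mathbb E\Big\{\langle G(\alpha(T))X(T),X(T)\rangle+\int_t^T\big[\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\big]ds\Big\},\tag{2.2}$$
with $G,Q,R$ symmetric. Nonhomogeneous terms do not affect convexity [17, Proposition 4.4], so we leave them out.

**Definition 2.1.** The *convexity constant* of the problem is
$$\mu=\inf\{J(t,0,i;u):\ t\in[0,T),\ i\in\mathcal S,\ u\in\mathcal U[t,T],\ \|u\|=1\}.$$

Put $\hat R=R+D^\top PD$ and $\Theta=-\hat R^{-1}(B^\top P+D^\top PC+S)$. The Riccati equation for $P=P(s,i)$ is
$$\dot P+PA+A^\top P+C^\top PC-\Theta^\top\hat R\Theta+Q+\sum_j\lambda_{ij}P(s,j)=0,\qquad P(T,i)=G(i).\tag{2.3}$$
For numbers $L\ge1$ and $K\ge2$ we use the following assumptions.

**(H1)** The coefficients $A,B,C,D,Q,S,R,G$ are deterministic, measurable and bounded in norm by $L$. Moreover $T\le L$, and $|\lambda_{ii}|\le L$ for all $i$.

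**(H2)** Equation (2.3) has a solution on $[0,T]$ with $|P|\le K$ and $\hat R\ge L^{-1}I$.

**(H3)** The numbers $h\in[0,L]$ and $\kappa\in[1,L]$ satisfy $P\le(h-1)I$ and $R+hD^\top D\le\kappa\hat R$.

Throughout, $c\ge1$ denotes a constant that depends only on $L$ and may change from line to line. In particular, it does not depend on $K,n,m,N$.

**Remark 2.2.** Assumption (H3) only gives a name to a ratio. By Proposition 3.2(i), it follows from (H1)–(H2) for some $h$ and $\kappa$ once $L$ is enlarged, with $\kappa=1$ if $D=0$. If $P\le-I$, one may take $h=0$, and (H3) then reads $R\le\kappa\hat R$.

## 3 Representation of the Cost Functional

For a control $u$ with state $X$, put $v=u-\Theta X$. Itô's formula and (2.3) give the usual completion of squares:
$$\begin{aligned}&\mathbb E\langle P(s,\alpha(s))X(s),X(s)\rangle+\mathbb E\int_t^s\big[\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\big]dr\\&\qquad=\langle P(t,i)x,x\rangle+\mathbb E\int_t^s\langle\hat Rv,v\rangle\,dr.\end{aligned}\tag{3.1}$$
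For $s=T$ the left side is $J(t,x,i;u)$. Under (H1)–(H2), therefore, $\mu\ge0$, the optimal control is $u^*=\Theta X^*$, and the value is $\langle P(t,i)x,x\rangle$.

**Proposition 3.2.** *Let (H1)–(H2) hold.*

*(i) We have $P\le cI$ and $\mu\sup|P|\le c$.*

*(ii) The optimal control for $(t,x,i)$ satisfies*
$$\mu\|u^*\|^2\le J(t,x,i;0)-\langle P(t,i)x,x\rangle.$$

*Proof.* (i) This is the argument of [17, Theorem 4.8] with its constants retained. Itô's formula for $|X|^2$ and Gronwall's inequality give
$$\sup_s\mathbb E|X(s)|^2\le c(|x|^2+\|u\|^2).\tag{3.2}$$
Hence $\mu\le c$. For $|x|=1$ we also get $J(t,x,i;0)\le c$ and $J(t,x,i;u)\ge\mu\|u\|^2-c\|u\|-c$. Minimizing over $u$ proves (i).

(ii) Let $X^0$ be the state from $x$ under the zero control. By (3.1), the right side in (ii) equals $\mathbb E\int_t^T\langle\hat R\Theta X^0,\Theta X^0\rangle ds$. The state from $0$ under $u^*$ is $X^*-X^0$, and for this state $v=\Theta X^0$. So the same integral equals $J(t,0,i;u^*)$, which is at least $\mu\|u^*\|^2$. ∎

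The next lemma combines two standard transformations. The first is an equivalent cost functional in the sense of Yu [16]; see also [8].

**Lemma 3.3.** *Let (H1)–(H2) hold, and let $0\le h\le c$ satisfy $P\le(h-1)I$. There is a problem with the same chain and the same $B,D,\hat R$ whose cross weight is zero, whose control weight is $R+hD^\top D$, and whose Riccati solution is $P-hI$. Its coefficients are bounded by $c$, and its convexity constant lies between $\mu/c$ and $c\mu$. If $D=0$, then $C$ is unchanged too.*

*Proof.* Replace $(G,Q,S,R)$ by
$$\big(G-hI,\ \ Q+h(A+A^\top+C^\top C),\ \ S+h(B^\top+D^\top C),\ \ R+hD^\top D\big).$$
By Itô's formula for $h|X|^2$, this does not change $J(t,0,i;u)$. It replaces $P$ by $P-hI\le-I$ and preserves $\hat R$. In the new notation, $R\ge\hat R\ge L^{-1}I$.

Now put $F=R^{-1}S$ and take $u+FX$ as the control. This replaces $(A,C,Q,S)$ by $(A-BF,\ C-DF,\ Q-S^\top F,\ 0)$, and it preserves $P$ and $\hat R$. For $x=0$, the change of control is a bijection of $\mathcal U[t,T]$. By (3.2) for the two systems, it and its inverse have norm at most $c$. ∎

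We call this the *reduced problem*, keep the original letters for its data, and put $\Pi=-P$. Then
$$I\le\Pi\le cKI,\qquad D^\top\Pi D=R-\hat R\le cI.\tag{3.3}$$
As for any problem with $S=0$, the Riccati equation becomes
$$\begin{aligned}-\dot\Pi&=\Theta^\top\hat R\Theta+\Pi A+A^\top\Pi+C^\top\Pi C-Q+\sum_j\lambda_{ij}\Pi(s,j),\\ \hat R\Theta&=B^\top\Pi+D^\top\Pi C.\end{aligned}\tag{3.4}$$

## 4 Lower Bounds for the Convexity Constant

All proofs in this section are carried out for the reduced problem. Fix $(t,i)$ and $u\ne0$, and let $X(t)=0$. Then $v\ne0$, since $v=0$ would force $X=0$ and $u=0$. Put $f(s)^2=\mathbb E\langle\hat Rv(s),v(s)\rangle$, and scale $u$ so that
$$J(t,0,i;u)=\int_t^Tf^2ds=1.$$
An upper bound on $\|u\|^2$ for all such $t,i,u$ is an upper bound on $1/\mu$.

**Lemma 4.1.** *Suppose that the reduced problem satisfies $R\le\kappa\hat R$ with $1\le\kappa\le c$. Put $\beta_i(s)=|\hat R^{1/2}\Theta\Pi^{-1/2}|^2(s,i)$ and $\beta=\max_i\beta_i$. Then*
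$$1/\mu\le c\exp\Big(\kappa\int_0^T\beta\,ds\Big).$$

*Proof.* Let $g=1+\mathbb E\langle\Pi X,X\rangle$. By (3.1) and Minkowski's inequality,
$$\dot g=\mathbb E\langle QX,X\rangle+\mathbb E\langle Ru,u\rangle-f^2\le cg+\kappa\big(\sqrt{\beta g}+f\big)^2.\tag{4.1}$$
Since $g\ge1$,
$$\frac d{ds}\sqrt g\le\frac{c+\kappa\beta}2\sqrt g+\kappa\sqrt\beta f+\frac\kappa2f^2.$$
With $\Phi(s)=\kappa\int_t^s\beta\,dr$, this gives
$$\sqrt{g(s)}\le ce^{\Phi(s)/2}\Big(1+\frac\kappa2+\kappa\int_t^se^{-\Phi/2}\sqrt\beta f\,dr\Big).$$
Because $\int_t^s e^{-\Phi}\beta\,dr\le1/\kappa$, the Cauchy–Schwarz inequality bounds the last term by $\sqrt\kappa$. Thus $g\le ce^{\Phi(T)}$. Integrating the equality in (4.1) gives $\|u\|^2\le c\sup g$. ∎

**Theorem 4.2.** *Under (H1)–(H2), $\mu\ge e^{-cK}$. If (H3) also holds, then*
$$\mu\ge c^{-nN}\prod_{i=1}^N\det\big(hI-P(0,i)\big)^{-\kappa}\ge(cK)^{-\kappa nN}.$$

*Proof.* By (3.4),
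$$\hat R^{1/2}\Theta\Pi^{-1/2}=\hat R^{-1/2}\big[B^\top\Pi^{1/2}+(D^\top\Pi^{1/2})\,\Pi^{1/2}C\,\Pi^{-1/2}\big].$$
Hence $\beta\le cK$ by (3.3). Since $R\le c\hat R$, Lemma 4.1 gives the first assertion.

Under (H3), the reduced problem satisfies $R\le\kappa\hat R$. Multiply the first equation in (3.4) by $\Pi(s,i)^{-1}$ and take the trace. The matrices $C^\top\Pi C$ and $\lambda_{ij}\Pi(s,j)$, $j\ne i$, make nonnegative contributions. Therefore
$$-\frac d{ds}\log\det\Pi(s,i)\ge\operatorname{tr}\big(\Pi^{-1}\Theta^\top\hat R\Theta\big)-cn\ge\beta_i-cn.$$
Integrating and summing over $i$, and using $\det\Pi(T,i)\ge1$, we obtain
$$\int_0^T\beta\,ds\le\sum_i\log\det\Pi(0,i)+cnN.$$
Lemma 4.1 completes the proof. ∎

When $D=0$, the adjoint equation gives a better dimension-free estimate.

**Theorem 4.3.** *Let (H1)–(H2) hold with $D=0$. Then $\mu\ge\exp(-cK^{2/3})$. If also $N=1$ and $C=0$, then $\mu\ge1/(cK)$.*

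*Proof.* Put $Y=\Pi(s,\alpha(s))X$, so that $u=R^{-1}B^\top Y+v$. By (3.4), the terms quadratic in $\Pi$ cancel in $dY$:
$$\begin{aligned}dX&=(AX+BR^{-1}B^\top Y+Bv)\,ds+CX\,dW,\\dY&=(-A^\top Y-C^\top\Pi CX+QX+\Pi Bv)\,ds+\Pi CX\,dW\\&\qquad+\sum_j\big[\Pi(s,j)-\Pi(s,\alpha(s-))\big]X\,dM_j.\end{aligned}\tag{4.2}$$
Let $\phi=\mathbb E|X|^2$ and $\psi=\mathbb E|Y|^2$. The total jump rate is at most $L$, so
$$\dot\phi\le c\big(\phi+\sqrt{\phi\psi}+f^2\big),\qquad\dot\psi\le c\big(\psi+K^2\phi+K^2f^2\big).$$
Take $a=K^{2/3}$ and $z=\phi+a^{-2}\psi$. Since $\sqrt{\phi\psi}\le az$ and $K^2a^{-2}=a$, we have $\dot z\le ca(z+f^2)$. Hence $z\le e^{ca}$, and $\|u\|^2\le c(1+a^2\sup z)\le e^{ca}$.

Now let $N=1$ and $C=0$. Integrating (3.4) gives $\int_0^T\Pi BB^\top\Pi\,ds\le cKI$. Testing against unit vectors and using Cauchy–Schwarz, we get
$$\Big|\int_t^s\Pi Bv\,dr\Big|^2\le cK\int_t^T|v|^2dr.$$
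Apart from the inputs $Bv$ and $\Pi Bv$, system (4.2) is now a linear ordinary differential equation with coefficients bounded by $c$. Gronwall's inequality gives $|Y(s)|^2\le cK\int_t^T|v|^2dr$ pathwise. Thus $\|u\|^2\le cK$. ∎

By Proposition 3.2(i), the second bound has the right order whenever $\sup|P|=K$. An instance is $dX=u\,ds$ with $R=1$, $G=-1$, $Q=S=0$ and $T=1-1/K$.

**Theorem 4.4.** *Let (H1)–(H2) hold with $n=1$, and suppose that $R\le\kappa\hat R$ for some $\kappa\in[1,L]$. Then*
$$\mu\ge\exp\big(-cK^{(\kappa+1)/(\kappa+2)}\big).$$

*Proof.* The reduced problem satisfies $R\le\kappa\hat R+hD^\top D$ with $h\le c$. Put $q=\Theta^\top\hat R\Theta$. By (3.3)–(3.4),
$$|\Theta|\le c\Pi,\qquad q=\Pi(B+CD)\Theta\le c\Pi^2,\qquad(D\Theta)^2\le c\Pi,\qquad\dot\Pi\le-q+c\Pi.$$
It follows that
$$\Pi(D\Theta)^2=\Theta^\top(R-\hat R)\Theta\le(\kappa-1)q+c\Pi.$$
The mean square growth rate of the closed-loop system therefore satisfies
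$$\gamma:=2(A+B\Theta)+(C+D\Theta)^2=2A+C^2+\frac{2q}\Pi+(D\Theta)^2\le(\kappa+1)\frac q\Pi+c.$$

Take $a=K^{(\kappa+1)/(\kappa+2)}$, so that $(K/a)^{\kappa+1}=a$, and put $H=(\Pi+a)^{\kappa+1}$. Then
$$\gamma+\frac{\dot H+\sum_j\lambda_{ij}H(s,j)}H\le(\kappa+1)\frac{aq}{\Pi(\Pi+a)}+c\Big(\frac Ka\Big)^{\kappa+1}\le ca.$$
Apply Itô's formula to $z=\mathbb E[HX^2]$. The terms containing $v$ are
$$\mathbb E\Big[H\Big(2X\big[B+(C+D\Theta)D\big]v+(Dv)^2\Big)\Big]\le z+cK^{\kappa+3}f^2.$$
Thus $\dot z\le caz+cK^{\kappa+3}f^2$, and $\|u\|^2\le c(1+K^2\sup z)\le e^{ca}$. ∎

**Remark 4.5.** Suppose that $n=1$, $D=0$ and the coefficients are constant in time. Then $\beta_i=k_i\Pi(\cdot,i)$ for a constant $k_i\le c$, and $\dot\Pi\le-k_i\Pi^2+c\Pi$. This gives $\beta(s)\le e^{cs}/(s+1/(cK))$, so $\int_0^T\beta\,ds\le\log K+c$. By Lemma 4.1, $\mu\ge1/(cK)$ for every $N$. Time dependence is therefore necessary in the scalar examples with $D=0$ below. We do not determine the worst case for constant coefficients in general.

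## 5 Sharpness by Successive Regime Changes

Let $\mathcal C(\kappa,K)$ be the class of problems that satisfy (H1) with $L=4$ and for which
$$A=C=0,\qquad S=0,\qquad R=I,\qquad-KI\le P\le-I,\qquad\hat R\ge\kappa^{-1}I.$$
These problems satisfy (H1)–(H3) with $L=\max\{4,\kappa\}$ and $h=0$. For $\kappa=1$ they have $D=0$.

The construction proceeds in stages. In each stage, $\Pi$ falls from about $K$ to about $a$ in one regime and one direction. This multiplies the second moment of the optimal state by about $(K/a)^{\kappa+1}$. A jump then passes the state to a regime and direction where $\Pi$ is still large. We prescribe $\Pi$ first and recover the coefficients from it.

The data are:

- numbers $\kappa\ge1$ and $2\le a<K$, and an integer $1\le\ell\le a/2$;
- regimes $i_1,\dots,i_\ell$ with $i_k\ne i_{k+1}$;
- unit vectors $b_1,\dots,b_\ell\in\mathbb R^n$ with $|\langle b_k,b_{k+1}\rangle|\ge\sigma$, where $0<\sigma\le1$;
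- a generator $(\lambda^0_{ij})$ with $|\lambda_{ii}^0|\le1$, possibly with zero entries, and its transition function $p_{ij}(\cdot)$.

Put $\delta=1/a$. Stage $k$ is the interval $I_k=[s_k,t_k]$, where
$$s_k=2(k-1)\delta,\qquad t_k=s_k+\frac1\kappa\Big(\frac1a-\frac1K\Big).$$
The stages lie in $[0,1]$, have length at most $\delta$, and are separated by gaps of length at least $\delta$. On $I_k$ let $w(s)=[K^{-1}+\kappa(s-s_k)]^{-1}$. Then $\dot w=-\kappa w^2$, and $w$ decreases from $K$ to $a$.

For $s\le1+\delta$ define
$$\Pi(s,i)=aI+\sum_{k=1}^\ell\varphi_k(s,i)\,b_kb_k^\top,\qquad\varphi_k(s,i)=\int_{I_k\cap[s,\infty)}p_{i\,i_k}(r-s)\,\kappa w(r)^2dr.\tag{5.1}$$
Note that $0\le\varphi_k\le K-a$. On $[1+\delta,2]$ set $\Pi(s,i)=(s-1)^{-1}I$.

Take $T=2$, $m=n$, $G=-I$, $R=I$ and $A=C=S=0$, and let
$$\lambda_{ij}=\lambda_{ij}^0+\frac1{NK}\quad(i\ne j),\qquad Q(s,i)=\frac1{NK}\sum_j\big[\Pi(s,j)-\Pi(s,i)\big].\tag{5.2}$$
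For $s\in I_k$ and $i=i_k$ put
$$y=w\Pi^{-1}b_k,\qquad\rho=\langle y,b_k\rangle>0,\qquad\zeta=\Big(\frac{1-1/\kappa}{\rho w}\Big)^{1/2},\qquad B=yb_k^\top,\qquad D=\zeta B.$$
On $[1+\delta,2]$ put $B=I$ and $D=0$ in all regimes. Everywhere else put $B=D=0$.

**Proposition 5.1.** *Let $\Gamma=(K/(ea))^{(\kappa+1)/2}$, and let $\nu>0$ satisfy $\nu\le\lambda_{i_ki_{k+1}}$ for $k<\ell$. Suppose that*
$$\Pi\le3KI,\qquad|\Pi(s,i_k)b_k-w(s)b_k|\le\frac{\sigma a}{16}\ \text{ on each }I_k,\qquad\Gamma\ge\frac{16}{\sigma^2}.\tag{5.3}$$
*Then the problem belongs to $\mathcal C(\kappa,3K)$, its Riccati solution is $-\Pi$, and*
$$\mu\le\frac{90K}{a^2\Gamma^2}\Big(\frac{\nu\sigma^2\Gamma^2}{4a}\Big)^{-(\ell-1)}.\tag{5.4}$$

*Proof.* *Step 1: the Riccati equation.* For $s\in I_k$ and $i=i_k$ we have $B^\top\Pi=wb_kb_k^\top$ and $y^\top\Pi y=\rho w$. Hence
$$\hat R=I-(1-1/\kappa)b_kb_k^\top,\qquad\Theta=\kappa w\,b_kb_k^\top,\qquad\Theta^\top\hat R\Theta=\kappa w^2b_kb_k^\top.$$
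Elsewhere on $[0,1+\delta)$ we have $\hat R=I$ and $\Theta=0$. Differentiating (5.1) and using Kolmogorov's backward equation gives
$$-\dot\Pi=\Theta^\top\hat R\Theta+\sum_j\lambda^0_{ij}\Pi(s,j).$$
By (5.2), this is (3.4). On $[1+\delta,2]$, equation (3.4) reads $-\dot\Pi=\Pi^2$, which also holds.

Put $\eta=\sigma/16$ and $z=\Pi b_k-wb_k$, so that $|z|\le\eta a$. Then $y=b_k-\Pi^{-1}z$ and $\rho w=w-\langle z,y\rangle$. Since $\Pi\ge aI$ on $I_k$,
$$|y-b_k|\le\eta,\qquad|\rho-1|\le\eta,\qquad\rho w\ge w-a.\tag{5.5}$$
In particular $\zeta\le1$ and $|B|,|D|\le2$. Also $|Q|\le3$ and $|\lambda_{ii}|\le2$. So the problem lies in $\mathcal C(\kappa,3K)$.

*Step 2: one stage.* Start from $(0,b_1,i_1)$. Let $\mathcal E$ be the event that, up to time $t_\ell$, the chain jumps from $i_k$ to $i_{k+1}$ in the $k$th gap for each $k<\ell$ and makes no other jump. Then
$$\mathbb P(\mathcal E)\ge e^{-2}(\nu\delta)^{\ell-1}.\tag{5.6}$$
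On $\mathcal E$, the optimal state agrees up to time $1+\delta$ with the process $Z$ that starts at $b_1$, is constant outside the stages, and solves
$$dZ=\kappa w\,\xi_k\,y\,(ds+\zeta\,dW)\quad\text{on }I_k,\qquad\xi_k=\langle b_k,Z\rangle.$$
This process depends only on $W$, so it is independent of $\mathcal E$.

Write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and put $\chi_k(s)=\|\xi_k(s)\|_2$. On $I_k$ we have $d\xi_k=\kappa\rho w\,\xi_k(ds+\zeta\,dW)$, and so
$$\frac d{ds}\chi_k^2=\big[2\kappa\rho w+\kappa(\kappa-1)\rho w\big]\chi_k^2=\kappa(\kappa+1)\rho w\,\chi_k^2.\tag{5.7}$$
By (5.5), $\int_{I_k}\kappa\rho w\,ds\ge\log(K/a)-1$. Therefore
$$\chi_k(t_k)\ge\Gamma\chi_k(s_k).\tag{5.8}$$

The component of $Z$ orthogonal to $b_k$ has differential $\rho^{-1}(y-\rho b_k)\,d\xi_k$, and $|\rho^{-1}(y-\rho b_k)|\le2\eta$. By (5.7), the drift of $\xi_k$ has $L^2$ norm at most $\dot\chi_k$, and its diffusion coefficient has second moment at most $\frac d{ds}\chi_k^2$. Minkowski's inequality and the Itô isometry thus give
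$$\|Z(t_k)-\xi_k(t_k)b_k\|_2\le\|Z(s_k)\|_2+4\eta\,\chi_k(t_k).\tag{5.9}$$

*Step 3: successive stages.* We claim that $\chi_k(s_k)\ge(\sigma/4)\|Z(s_k)\|_2$ for all $k$. This is clear for $k=1$. Suppose that it holds for some $k<\ell$. By (5.8) and $\Gamma\ge16/\sigma^2$, we have $\|Z(s_k)\|_2\le(\sigma/4)\chi_k(t_k)$. The right side of (5.9) is then at most $(\sigma/2)\chi_k(t_k)$. Since $Z(s_{k+1})=Z(t_k)$,
$$\chi_{k+1}(s_{k+1})\ge\frac\sigma2\chi_k(t_k),\qquad\|Z(s_{k+1})\|_2\le2\chi_k(t_k).$$
This proves the claim for $k+1$. Together with (5.8), it also gives
$$\|Z(t_\ell)\|_2\ge(\sigma/2)^{\ell-1}\Gamma^\ell.$$

On $[1+\delta,2]$ the optimal control is constant in time and equals $aX^*(1+\delta)$. This interval has length at least $1/2$. Using (5.6), we obtain
$$\|u^*\|^2\ge\frac{a^2}2\,\mathbb P(\mathcal E)\,\|Z(t_\ell)\|_2^2\ge\frac{a^2\Gamma^2}{2e^2}\Big(\frac{\nu\sigma^2\Gamma^2}{4a}\Big)^{\ell-1}.$$
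Finally,
$$J(0,b_1,i_1;0)-\langle P(0,i_1)b_1,b_1\rangle\le5+3K\le6K.$$
Proposition 3.2(ii) now gives (5.4). ∎

**Theorem 5.2.** *Let $\kappa\ge1$. There is $\varepsilon>0$ such that the following hold for all sufficiently large $K$.*

*(i) Fix $n\ge1$ and $N\ge2$. Some problem in $\mathcal C(\kappa,K)$ with these $n,N$, and with jump rates of order $1/K$, has $\mu\le c_0K^{-\kappa nN}$. Here $c_0$ and the threshold for $K$ depend on $n,N,\kappa$.*

*(ii) Some problem in $\mathcal C(\kappa,K)$ with $n=m=1$, and with $N$ depending on $K$, has*
$$\mu\le\exp\big(-\varepsilon K^{(\kappa+1)/(\kappa+2)}\big).$$

*(iii) Some problem in $\mathcal C(1,K)$ with $N=2$ and $\lambda_{12}=\lambda_{21}=1$, and with $n=m$ depending on $K$, has $\mu\le\exp(-\varepsilon K^{2/3})$.*

*Proof.* It suffices to find the examples in $\mathcal C(\kappa,3K)$ and then replace $K$ by $K/3$.

(i) Take $\lambda^0=0$, $\ell=nN$, $a=2\ell$ and $i_k\equiv k\pmod N$. Choose an orthonormal basis of $\mathbb R^n$ for each regime, so that vectors from different bases are never orthogonal. Generic bases have this property. Let the $n$ vectors $b_k$ with $i_k=i$ run through the $i$th basis. Then $\sigma$ can be taken to depend only on $n$ and $N$.

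Since $p_{ij}=0$ for $i\ne j$, formula (5.1) gives $\Pi\le KI$, and $\Pi(s,i_k)b_k=w(s)b_k$ on $I_k$. So (5.3) holds for large $K$. Here $\nu=1/(NK)$, and $\Gamma^2$ is a constant multiple of $K^{\kappa+1}$. Thus (5.4) gives
$$\mu\le c_0K^{-\kappa}K^{-\kappa(\ell-1)}=c_0K^{-\kappa nN}.$$

For (ii) and (iii) take
$$a=e^{-3}K^{(\kappa+1)/(\kappa+2)},\qquad\ell=\lfloor a/2\rfloor,$$
with $\kappa=1$ in (iii). Then $\Gamma^2/a=e^{2\kappa+5}$, while $\Gamma\to\infty$ and $K/a^2\to0$. In both cases we shall have $\nu=1$ and $\sigma\ge1/2$. Once (5.3) is checked, (5.4) gives $\mu\le90Ke^{1-\ell}$, which proves the assertion. So it suffices to show that $\Pi\le3KI$ and that the error in the second condition of (5.3) is $O(K/a)$.

On $I_k$ we have $w(s)=a+\int_s^{t_k}\kappa w^2dr$. Since $1-p_{ii}(r)\le r$,
$$|a+\varphi_k(s,i_k)-w(s)|\le K\delta,\qquad s\in I_k.\tag{5.10}$$

(ii) Take $N=\ell$, $i_k=k$, $b_k=1$ and $\sigma=1$. Let $\lambda^0_{k,k+1}=1$ for $k<N$, with no other transitions. Then $p_{k,k+j}(r)\le r^j/j!$, and so $\Pi\le a+e(K-a)\le3K$. For $s\in I_k$ and $r\in I_{k+j}$ we have $r-s\le\min\{1,(2j+1)\delta\}$. Hence
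$$\sum_{j\ge1}\varphi_{k+j}(s,k)\le K\delta\sum_{j\ge1}\frac{2j+1}{j!}\le8K\delta.$$
With (5.10), the error is at most $9K/a$.

(iii) Take $N=2$ and $\lambda^0_{12}=\lambda^0_{21}=1-1/(2K)$, and let the regimes $i_k$ alternate. Take $n=\ell+1$ and $b_k=(e_k+e_{k+1})/\sqrt2$, where $(e_k)$ is the standard basis. Then $\sigma=1/2$ and $\sum_kb_kb_k^\top\le2I$, so $\Pi\le2KI$.

On $I_k$ we have $\varphi_j=0$ for $j<k$. For $j>k+1$ we have $b_j\perp b_k$. Finally $\varphi_{k+1}(s,i_k)\le3K\delta$, because $p_{12}(r)=p_{21}(r)\le r$. With (5.10), the error is at most $3K/a$. ∎

**Remark 5.3.** The exponent grows with the dimension even for a fixed generator. In the construction for (iii), fix $n\ge2$ and take $\ell=n-1$ and $a=10\sqrt K$. Then (5.3) holds for large $K$, and (5.4) gives $\mu=O(K^{-n/2})$ with $\lambda_{12}=\lambda_{21}=1$.

**Remark 5.4.** If $R$ is replaced by $R-\tau I$ with $\tau>\mu$, the value becomes $-\infty$ at some $(t,0,i)$. By [17, Theorem 5.2], the Riccati equation then has no regular solution. In Theorem 5.2(iii), a solution with $|P|\le K$ and $\hat R=I$ is thus destroyed by a perturbation of size $2\exp(-\varepsilon K^{2/3})$.

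## 6 Sharpness of the General Bound

If $D\ne0$ and $n\ge2$, the noise can move the state into a new direction. This allows shorter stages. It shows that the bound $e^{-cK}$ is optimal and that Theorem 4.4 cannot be extended to $n=2$.

**Theorem 6.1.** *Let $\kappa>1$. There is $\varepsilon=\varepsilon(\kappa)>0$ such that, for all large $K$, the class $\mathcal C(\kappa,K)$ contains*

*(i) a problem with $N=1$, $n$ depending on $K$, and $\mu\le e^{-\varepsilon K}$;*

*(ii) a problem with $n=2$, $m=1$, $N$ depending on $K$, and $\mu\le\exp(-\varepsilon K/\sqrt{\log K})$.*

*Proof.* In both parts take $A=C=0$, $S=0$ and $R=I$. For a step $\delta$ chosen below, put
$$s_k=(k-1)\delta,\qquad w_k(s)=\big[K^{-1}+(s-s_k)^+\big]^{-1}.$$

(i) Take
$$\delta=\frac3{(\kappa-1)K},\qquad n=m=1+\Big\lfloor\frac1{4\delta}\Big\rfloor,\qquad T=\frac12,\qquad Q=0.$$
Let $\Pi=\operatorname{diag}(w_1,\dots,w_n)$ and $G=-\Pi(T)$. Then $I\le\Pi\le KI$ and $|G|\le4$. On $[s_k,s_{k+1})$ with $k<n$, set
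$$B=\sum_{j<k}e_je_j^\top+\kappa^{-1/2}e_ke_k^\top,\qquad D=\Big(\frac{1-1/\kappa}K\Big)^{1/2}e_{k+1}e_k^\top.$$
On $[s_n,T]$ set $B=I$ and $D=0$.

On $[s_k,s_{k+1})$ we have $w_{k+1}=K$, so $\hat R=I-(1-1/\kappa)e_ke_k^\top$. At all times,
$$B\Theta=\operatorname{diag}\big(w_j\mathbf 1_{\{s\ge s_j\}}\big),\qquad\Theta^\top\hat R\Theta=\operatorname{diag}\big(w_j^2\mathbf 1_{\{s\ge s_j\}}\big).$$
The last matrix equals $-\dot\Pi$ almost everywhere, so (3.4) holds.

Start from $x=e_1$ at time $0$. After time $s_k$, the product $w_kX_k^*$ is constant and equals $KX_k^*(s_k)$. Hence
$$X^*_{k+1}(s_{k+1})=\sqrt{(\kappa-1)K}\,X^*_k(s_k)\,\big[W(s_{k+1})-W(s_k)\big].$$
It follows that $\mathbb E X_n^*(s_n)^2=3^{n-1}$. Since $T-s_n\ge1/4$, we get $\|u^*\|^2\ge K^23^{n-1}/4$. The zero control has negative cost, so Proposition 3.2(ii) gives $\mu\le3^{1-n}$ for $K\ge4$.

(ii) Take $T=1$, $G=-I$ and
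$$\zeta=\Big(\frac{1-1/\kappa}{3\log K}\Big)^{1/2},\qquad\delta=\frac7{\zeta K},\qquad N=\Big\lfloor\frac1{2\delta}\Big\rfloor.$$
Let $b_k=e_1$ for odd $k$ and $b_k=e_2$ for even $k$. Take $\lambda^0$ as in the proof of Theorem 5.2(ii), and define
$$\Pi(s,i)=I+\sum_{k=1}^N\varphi_k(s,i)\,b_kb_k^\top,\qquad\varphi_k(s,i)=\int_{\max\{s,s_k\}}^1p_{ik}(r-s)\,w_k(r)^2dr.$$
Define $\lambda_{ij}$ and $Q$ by (5.2). The matrix $\Pi$ is diagonal, and $I\le\Pi\le3KI$ for large $K$.

For $s\ge s_k$ and large $K$,
$$\begin{aligned}1+\sum_{j\ge1}\varphi_{k+j}(s,k)&\le1+\sum_{j=1}^{N-k}\frac1{j!}\int_{s_{k+j}}^1(r-s_{k+j}+j\delta)\,w_{k+j}(r)^2dr\\&\le1+2\log(1+K)+3K\delta\le3\log K.\end{aligned}$$
Also $(w_k-2)/e\le\varphi_k(s,k)\le w_k$, since $w_k(1)\le2$. Writing $\pi_k=\langle\Pi(s,k)b_k,b_k\rangle$, we obtain
$$w_k/e\le\pi_k\le w_k+3\log K,\qquad\langle\Pi(s,k)b_{k+1},b_{k+1}\rangle\le3\log K.$$

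In regime $k$ put $B=D=0$ for $s<s_k$. For $s\ge s_k$ put $D=\zeta b_{k+1}$, which gives $\hat R\in[1/\kappa,1]$, and then put
$$B=\hat R^{1/2}w_k\pi_k^{-1}b_k.$$
We have $|B|\le e$ and $\Theta=\hat R^{-1/2}w_kb_k^\top$. Equation (3.4) follows as in Step 1 of Proposition 5.1, and the problem lies in $\mathcal C(\kappa,3K)$.

Start from $(0,b_1,1)$ and put $\xi_k=\langle b_k,X^*\rangle$. Consider the paths of the chain that jump from $k$ to $k+1$ in $(s_k+\delta/2,s_{k+1})$ for each $k<N$ and make no other jump in $[0,1]$. They have total probability at least $e^{-2}(\delta/2)^{N-1}$. Condition on one such path.

In regime $k$, the state is constant before time $s_k$. After that time,
$$d\xi_k=w_k^2\pi_k^{-1}\xi_k\,ds,\qquad d\xi_{k+1}=\zeta u^*dW,\qquad|u^*|\ge w_k|\xi_k|.$$
Since $\dot w_k=-w_k^2$ and $w_k^2/\pi_k\ge w_k-3\log K$, for large $K$ we have
$$|u^*|\ge Ke^{-3\delta\log K}|\xi_k(s_k)|\ge\frac K2|\xi_k(s_k)|\qquad\text{on }[s_k,s_k+\delta/2].$$
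By the Itô isometry, the conditional second moment of $\xi_{k+1}(s_{k+1})$ is at least $\zeta^2K^2\delta/8$ times that of $\xi_k(s_k)$. Therefore
$$\|u^*\|^2\ge\frac{K^2\delta}{8e^2}\Big(\frac{\zeta^2K^2\delta^2}{16}\Big)^{N-1}\ge3^{N-1}$$
for large $K$. Proposition 3.2(ii) gives $\mu\le6K\,3^{1-N}$. Since $N$ has order $K/\sqrt{\log K}$, replacing $K$ by $K/3$ completes the proof. ∎

**Remark 6.2.** For $n=2$ and $\kappa>1$, part (ii) shows that $K$ in the bound $\mu\ge e^{-cK}$ cannot be replaced by $K^\theta$ with $\theta<1$. For this subclass, a factor $\sqrt{\log K}$ remains between our upper and lower bounds on $\log(1/\mu)$.
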